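# Scanning with Relays: Filtered Nearest Neighbor Search under Arbitrary Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems often need the nearest neighbor of a query among the items that satisfy a predicate. We consider the predicate-agnostic setting, where the index is built first and the predicate arrives with the query as a black box. If a fraction $s$ of the items match, the goal is to pay an overhead of about $1/s$. Existing analyses restrict the form of the predicate or treat it as independent of the geometry. We remove both assumptions.

For queries distributed like the matching items, we determine the optimal number of predicate evaluations in every metric space and for every approximation factor $c$. Serving all but a $\delta$ fraction of the queries takes $\Theta(\kappa_c/(\delta s))$ evaluations, where $\kappa_c$ is a kissing number of the space. The upper bound is attained by a new algorithm, Scanning with Relays (SwR). This gives sharp thresholds at $c=\sqrt2$ in Euclidean space and $c=2$ in general metrics. Below them a linear scan is unavoidable. Above them the bound is free of the dimension and of the number of items.

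For unrestricted queries, where a $\delta$ fraction of the matching items may be given up, we prove tight bounds in constant dimension. In dimension $O(\log n)$, we show that every constant approximation needs $2^{\Omega(\sqrt{\log n})}$ evaluations, whatever the size of the index.

## 1 Introduction

Nearest neighbor search over learned embeddings underlies recommendation, retrieval-augmented generation and nonparametric prediction. Its theory covers hashing [1, 10], nets [14] and, more recently, the graph indices used in practice [5, 8, 11]. Many applications also attach a *filter* to the query. A user may want the most similar product that is in stock, or the most relevant document that a classifier accepts. An index built on the matching items alone would solve this problem, but there are too many possible predicates to build one for each.

One common assumption is that the form of the predicate is known in advance. Filtered-DiskANN [9] builds its graph around a fixed set of labels. Engels et al. [6] prove guarantees for intervals of a numerical attribute, and Zou et al. [21] treat geographic constraints. These methods do not cover arbitrary combinations of attributes or user-defined functions.

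Predicate-agnostic methods instead rely on the matching items being well spread. ACORN [16] aims to imitate an index built on the matching items. Its authors argue for a cost of order $(1/s)\log(sn)$, where $n$ is the number of items and $s$ is the fraction that match. That argument is heuristic: it idealizes the graph and models matches as scattered at random. Real predicates are correlated with the embeddings, and filtering can change the connectivity and geometry of a search graph sharply [4]. To our knowledge, it has remained open whether any single index achieves an overhead of about $1/s$ for *every* predicate.

*Contributions.* We answer this question in two query models. In both, the dataset and the predicate are arbitrary.

In the first model, the answer must be correct for every query, and the cost is measured on a query distributed like the matching items.

- SwR returns a $c$-approximate answer with an index of $O(n\log n)$ entries. With probability $1-\delta$ it evaluates the predicate $O(\kappa_c/(\delta s))$ times (Theorem 4.1). This is optimal in every metric space (Theorem 5.1).
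- For $c=2$, its expected cost is $O((1/s)\log(2sn))$ in every metric space, with no assumption on the predicate.
- A hashing variant has total query time about $(sn)^{2/c^2}/s$ in Euclidean space for every $c>\sqrt2$ (Corollary 4.4). For every $c<\sqrt2$, linear time is necessary (Corollary 5.2).

In the second model, the query is unrestricted, and the algorithm may ignore a $\delta$ fraction of the matching items.

- In constant doubling dimension, the optimal cost is $\Theta(\log\log\Delta/(\delta s))$, where $\Delta$ is the spread of the data (Theorems 6.2 and 6.3).
- In dimension $O(\log n)$, polylogarithmic cost is impossible for every constant $c$, even when $s\ge1/2$ and $\delta=1/2$ (Theorem 6.4).

All lower bounds are unconditional and allow unlimited preprocessing and space.

## 2 System Model

Let $(\mathcal X,d)$ be a metric space with at least two points. An *item* has a location in $\mathcal X$ and attributes that the index does not see. Several items may share a location. Every item, including the query, carries a distinct key, such as an independent uniform random number. Keys break all ties between distances.

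An index is built on a finite set $P$ of items. A request consists of a query $q$ and a predicate. The algorithm learns whether an item matches only by evaluating the predicate on it, which we call a *probe*. The *cost* $T$ is the number of probes.

A *$c$-answer*, for $c\ge1$, is a matching item whose distance from $q$ is at most $c$ times that of the nearest matching item. An algorithm is *$c$-correct* if it returns a $c$-answer with probability at least $2/3$ for every dataset, query and predicate that has a match.

**In-distribution queries.** Fix any set $U$ of $n$ items and any nonempty set $S\subseteq U$ of matching items. Write $m=|S|$, and call $s=m/n$ the *selectivity*. The query $q$ is uniform in $S$, and the index is built on $P=U\setminus\{q\}$. Probabilities are over $q$ and the random choices of the algorithm. The algorithm is not told $s$.

This leave-one-out model contains the usual statistical one. Suppose that the items are i.i.d., that each matches with probability $s_0$, and that the query is a fresh item conditioned on matching. Given the unordered sample, the query is uniform among its matching items. Moreover,
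$$\mathbb E[1/s\mid q\text{ matches}]=\frac1{s_0}\,\mathbb E\Big[\frac nm\cdot\frac mn\,;\ m\ge1\Big]\le\frac1{s_0}.$$
So our tail bounds hold with $s_0$ in place of $s$. A predicate independent of the locations is the special case in which the query follows the data distribution.

We use this model in Sections 3–5. Section 6 treats unrestricted queries.

## 3 Post-Filtering

The standard predicate-agnostic method asks an unfiltered index for the neighbors of $q$ in order of distance, and probes them until one matches. We call this enumeration *the scan*. Its answer is exact.

### 3.1 Cost Analysis of Post-Filtering

The cost depends on how many different queries can be delayed by the same non-matching item.

**Definition 3.1.** The **$c$-kissing number** $\kappa_c$ of $\mathcal X$ is the supremum of all $k$ for which there are $y,x_1,\dots,x_k\in\mathcal X$ with
$$d(x_i,x_j)>c\,\max\{d(x_i,y),\,d(x_j,y)\}\qquad\text{for all }i\ne j.$$

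The case $c=1$ is the quantity behind Stone's lemma [19] and its metric version through the Nagata dimension [3]. The next bound is Stone's argument.

**Proposition 3.2.** *If all pairwise distances in $U$ are distinct, post-filtering has $\mathbb E[T]\le1+\kappa_1/s$.*

*Proof.* If the queries $q,q'\in S$ both probe a non-matching item $y$, then $d(q,y)<d(q,q')$ and $d(q',y)<d(q,q')$. So at most $\kappa_1$ queries probe $y$. Sum over $y$ and divide by $m$. ∎

### 3.2 Drawbacks of Post-Filtering

In high dimension $\kappa_1$ is exponential, and the loss is real. Place the matching items at nearly orthogonal unit vectors and all other items near the origin. Every query then scans all $n-m$ non-matching items. Items that are near neighbors of many others are called *hubs*, and they are a well-documented feature of high-dimensional data [17].

Allowing approximation does not help post-filtering on this example. It does, however, change the kissing number.

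**Lemma 3.3.**

1. *In every metric space, $\kappa_2=1$.*
2. *In Euclidean space of any dimension, $\kappa_c\le c^2/(c^2-2)$ for $c>\sqrt2$.*
3. *We have $\kappa_c\ge2^{\Omega(D)}$ in the Hamming cube $\{0,1\}^D$ for fixed $c<2$, and in Euclidean $\mathbb R^D$ for fixed $c<\sqrt2$.*

These are standard packing facts, proved in Appendix B.1. The next section gives an algorithm whose cost depends on $\kappa_c$ instead of $\kappa_1$.

## 4 An Optimal Algorithm for Arbitrary Predicates: Scanning with Relays

A hub is costly only if many matching items are near it, and such items are also fairly near each other. SwR therefore lets some non-matching items *relay* the search to other items in their vicinity.

Each relay stores a list of items sorted by distance from it. The query enters the list at the position that it would occupy itself, and walks toward the relay until it meets a suitable match. Different queries thus start at different positions, which prevents them from all paying for the same run of non-matching items.

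Random landmarks at geometric sampling rates are familiar from distance oracles [20] and HNSW [15]. Sorting a cell by distance to its reference point appears in iDistance [12], and ACORN [16] also expands through non-matching neighbors. What we add is the entry rule and an analysis that holds for every predicate.

> **Algorithm 1: Scanning with Relays**
>
> *Index.* For $j=1,2,\dots$:
> 1. Form $L_j$ by including each item of $P$ with probability $2^{-j}$, independently over items and over $j$. Stop if $L_j$ is empty.
> 2. Assign each $x\in P\setminus L_j$ to its nearest item $y\in L_j$.
> 3. Store the items assigned to $y$ in a list $\Lambda_j(y)$, sorted by increasing $d(x,y)$.
>
> *Query $(q,c)$.* For stages $j=1,2,\dots$:
> 1. Resume the scan until it has probed the item $y\in L_j$ nearest to $q$. Return any match that it finds. If $L_j$ is empty, finish by post-filtering.
> 2. Find the position that $q$ would have in $\Lambda_j(y)$.
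> 3. Probe the $2^j$ entries immediately before this position, or all earlier entries if there are fewer. Return any matching $x$ with $d(q,x)\le c\,d(q,y)$.

The index has $O(n\log n)$ entries in expectation.

### 4.1 Cost Bound of SwR

**Theorem 4.1.** *SwR returns a $c$-answer whenever a match exists. For every $U$ and $S$, its cost on an in-distribution query satisfies*
$$\mathbb P[T>t]\le\frac{203\,\kappa_c}{s\,t}\quad\text{for all }t>0,\qquad\quad \mathbb E[T]\le\frac{\kappa_c}{s}\,(16\log_2m+52).$$

The proof, deferred to Appendix B.2, cuts each list into blocks and shows that at most $\kappa_c$ queries per block can fail. With Lemma 3.3 it gives dimension-free bounds.

**Corollary 4.2.** *Let $c=2$ in any metric space, or let $c>\sqrt2$ be fixed in any Euclidean space. For every predicate, SwR has expected cost $O((1/s)\log(2sn))$, and cost $O(1/(\delta s))$ with probability at least $1-\delta$.*

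### 4.2 Total Query Time in High Dimension

Theorem 4.1 is a reduction to unfiltered search. SwR requests at most $T$ neighbors from the underlying index. In addition, it performs at most $T$ distance evaluations and one binary search per stage.

Exact enumeration can itself be slow in high dimension. We therefore also apply the entry rule directly to hash buckets.

A hash family is *$(r,\alpha r,p_1,p_2)$-sensitive* if points within distance $r$ collide with probability at least $p_1$, and points at distance above $\alpha r$ collide with probability at most $p_2<p_1$. Put $\rho=\log(1/p_1)/\log(1/p_2)$.

**Theorem 4.3.** *Given such a family, there is a predicate-agnostic index of $\tilde O(n^\rho/p_1)$ hash tables with the following properties for every $c\ge1$.*

1. *For every query with a match within distance $r$, it returns a match within $c\alpha r$ with probability at least $2/3$.*
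2. *For every $U$ and $S$, an in-distribution query uses $\tilde O\big(\kappa_c\,m^\rho/(p_1s)\big)$ table look-ups, probes and distance evaluations in expectation.*

Here $\tilde O$ hides factors polylogarithmic in $n$. The proof is in Appendix B.3.

Euclidean space has families with $\rho=1/\alpha^2+o(1)$, $1/p_1=n^{o(1)}$ and evaluation time $Dn^{o(1)}$ [1]. Bit sampling in the Hamming cube has $\rho\le1/\alpha$ [10]. To obtain an overall factor $c$, write $c=c_0\alpha$ and apply Theorem 4.3 with $c_0$. We take $c_0$ slightly above $\sqrt2$ in the first case and $c_0=2$ in the second.

**Corollary 4.4.** *Fix $\eta>0$ and a radius. For every predicate, $c$-approximate filtered near neighbor queries take expected in-distribution time*

- *$Dn^{o(1)}\,m^{2/c^2+\eta}/s$ in Euclidean $\mathbb R^D$, for fixed $c>\sqrt2$;*
- *$\tilde O(D\,m^{2/c}/s)$ in $\{0,1\}^D$, for fixed $c>2$.*

If all nonzero distances lie in $[1,\Delta]$, the nearest neighbor version follows by trying $O(\log\Delta)$ geometrically spaced radii.

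### 4.3 Advantages of Scanning with Relays

*No knowledge of the workload.* The SwR index does not depend on the predicate, on $s$ or on $c$. It needs no minimum selectivity at construction time.

*Correctness on every query.* The query distribution enters only the cost bound. An unusual query may be slow, but its answer remains valid.

*Control of slow queries.* Theorem 4.1 bounds all quantiles of the cost at once. We show next that each of these bounds is optimal.

## 5 Cost Lower Bound

**Theorem 5.1.** *Fix $\mathcal X$, $c\ge1$, an integer $1\le k\le\kappa_c$, $s_0\in(0,1/2]$ and $\delta\in(0,1/4]$. There is an instance $(U,S)$ of selectivity at least $s_0$ on which every $c$-correct algorithm has*
$$\mathbb P\Big[T>\frac{k}{192\,\delta s_0}-1\Big]\ge\delta .$$

The proof is in Appendix B.4. Together with Theorem 4.1, it shows that the optimal worst-case $(1-\delta)$-quantile of the cost is
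$$\Theta\Big(\frac{\kappa_c}{\delta s}\Big)$$
in every metric space, up to universal multiplicative and additive constants.

For $s_0=1/2$ and $\delta=1/4$, the instance has $\Theta(k)$ items. Lemma 3.3 then gives the following.

**Corollary 5.2.** *Fix $c<\sqrt2$ in Euclidean space, or $c<2$ in the Hamming cube. In dimension $O(\log n)$, there are instances of selectivity $1/2$ on which every $c$-correct algorithm has $\mathbb E[T]=\Omega(n)$.*

Thus the thresholds in Corollaries 4.2 and 4.4 cannot be lowered. Unfiltered search has no such threshold, since it admits sublinear query time for every $c>1$ [10].

## 6 Unrestricted Queries

We now let the query lie anywhere, including regions where almost nothing matches. In this section $n=|P|$, $S\subseteq P$, and the algorithm is given a lower bound $s\le|S|/n$.

Some relaxation is needed. If half of the items sit at $q$ and exactly one of them matches, finding it takes $\Omega(n)$ probes. As in the study of reliable spanners [2], we allow a small set of items to be given up.

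**Definition 6.1.** An algorithm has **factor $c$ and recall $1-\delta$** on $P$ if, for every $S$ with $|S|\ge sn$, there is a set $S'\subseteq S$ with $|S'|\ge(1-\delta)|S|$ such that the following holds. For every query $q$, with probability at least $2/3$, the algorithm returns $x\in S$ with $d(q,x)\le c\,d(q,S')$.

The set $S'$ is the same for all queries. In particular, the algorithm cannot discard whichever matches happen to be nearest to the current query.

### 6.1 Low Dimension

The *doubling dimension* of $P$ is the least $\lambda\ge1$ such that every ball in $P$ is covered by $2^\lambda$ balls of half the radius. The *spread* is the ratio of the largest to the smallest nonzero distance. We let $\Delta\ge4$ be an upper bound on it.

**Theorem 6.2.** *There is an index of size $O(n\log\Delta)$ that, for all $\varepsilon,\delta,s\in(0,1)$, achieves factor $1+\varepsilon$ and recall $1-\delta$ with*
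$$T\le\frac{2^{O(\lambda)}\log\log\Delta+(2/\varepsilon)^{O(\lambda)}}{\delta s}$$
*probes, and $2^{O(\lambda)}\log\Delta+O(T)$ distance evaluations.*

**Theorem 6.3.** *Fix $c\ge1$, and let $\delta,s\le1/2$ with $\delta s\le1/16$. For arbitrarily large $\Delta$, there is a dataset on the real line on which factor $c$ and recall $1-\delta$ require $\Omega(\log\log\Delta/(\delta s))$ probes in the worst case.*

The proofs are in Appendices C.1 and C.2. The upper bound rests on a stopping-time argument: for any predicate, few matching items lie in a cell where matches are rare.

### 6.2 High Dimension

Corollary 4.2 removed the dependence on dimension by accepting a constant approximation. For unrestricted queries this is impossible.

**Theorem 6.4.** *Fix $c\ge1$. For infinitely many $n$, there is a set of $n$ points in Euclidean $\mathbb R^{O(\log n)}$ on which factor $c$ and recall $1/2$, with $s=1/2$, require*
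$$2^{\Omega(\sqrt{\log n}/c^2)}$$
*probes in the worst case.*

Hiding one match is easy. Here almost every match must be hidden from some nearby query, while almost all items match. The non-matching regions around these queries must therefore overlap heavily, and an adaptive algorithm might try to learn their common shape.

Appendix C.3 conceals that shape with random hash functions. With few probes, the predicate is indistinguishable from one that rejects exactly a ball around the query.

## 7 Conclusion

A single index can serve arbitrary predicates at an overhead of about $1/s$, and we have identified when it can do so. For in-distribution queries, the kissing number $\kappa_c$ determines the cost, with thresholds at $\sqrt2$ and $2$. For unrestricted queries, this overhead is attainable in low dimension with a small loss of recall, and unattainable in high dimension.

Three quantitative questions remain open. The quantile bounds of SwR are optimal, but its mean is only shown to be within a factor $O(\log m)$ of optimal. We do not know whether the exponent $2/c^2$ in Corollary 4.4 is the best possible. Finally, we have no upper bound matching Theorem 6.4.

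## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $P$, $U$ | Indexed items; indexed items together with the query |
| $S$, $m$, $s$ | Matching items; their number; selectivity |
| $T$ | Number of probes |
| $\kappa_c$ | $c$-kissing number of the space |
| $L_j$, $\Lambda_j(y)$ | Relays at level $j$; sorted list of the relay $y$ |
| $S'$ | Matching items covered by the recall guarantee |
| $D$, $\lambda$, $\Delta$ | Ambient dimension; doubling dimension; spread |

## Appendix B: Proofs for In-Distribution Queries

### B.1 Proof of Lemma 3.3 – Kissing Numbers

Part 1 is the triangle inequality.

Part 2 is Rankin's argument [18]. Take a configuration with $k\ge2$ and put $y=0$. Let $u,v$ be two of its points with $\|v\|\le\|u\|$. The condition $\|u-v\|>c\|u\|$ forces $v\ne0$, and
$$2\langle u,v\rangle<\|u\|^2+\|v\|^2-c^2\|u\|^2\le-(c^2-2)\|u\|^2\le-(c^2-2)\|u\|\|v\|.$$
The sum of the $k$ normalized vectors has nonnegative squared length. Hence $0\le k-k(k-1)(c^2-2)/2$, which gives $k\le c^2/(c^2-2)$.

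For Part 3, fix $c<2$ and choose $\beta>0$ with $2(1-\beta)>c$. Draw vectors with i.i.d. Bernoulli$(\beta)$ coordin. Their weights have mean $\beta D$, and their pairwise Hamming distances have mean $2\beta(1-\beta)D$. By Hoeffding's inequality and a union bound, $2^{\Omega(D)}$ such vectors satisfy Definition 3.1 with $y=0$, with positive probability. Euclidean distance on the cube is the square root of Hamming distance, which gives the Euclidean statement. ∎

### B.2 Proof of Theorem 4.1 – Cost Upper Bound

**Correctness.** An item returned by the scan is a nearest match. When a list $\Lambda_j(y)$ is used, the scan has already probed $y$ and every earlier item without success. So every match is at distance at least $d(q,y)$ from $q$, and an accepted list entry is a $c$-answer.

For the cost, fix the keys and write $\kappa=\kappa_c$. Regard $L_j$ as drawn for all $j\ge1$.

For $j\ge1$, let $F_j(q)$ be the event that $L_j$ is nonempty and that step 3 of stage $j$ would return nothing. Given $q$, this event depends only on $L_j$. Let $F_0(q)$ be the sure event. Stage $j$ is executed only if $F_{j-1}(q)$ occurs.

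**Lemma B.1.** *For $q$ uniform in $S$ and every $j\ge0$, we have $\mathbb P[F_j(q)]\le4\kappa/(s2^j)$.*

*Proof.* The case $j=0$ is trivial, so let $j\ge1$.

Sample $L\subseteq U$ at rate $2^{-j}$. If $L$ is nonempty, build the sorted lists for all of $U\setminus L$. Call an entry $x\in S$ in the list of $y$ *bad* if none of its $2^j$ immediate predecessors is an item $x'\in S$ with $d(x,x')\le c\,d(x,y)$.

Cut each list into blocks of $2^j$ consecutive entries, with a possibly shorter last block. There are at most $|L|+n2^{-j}$ blocks.

Suppose that $x'$ precedes $x$ in one block and that both are bad. Then $x'$ is a matching item among the $2^j$ predecessors of $x$. Since the list is sorted,
$$d(x,x')>c\,d(x,y)=c\max\{d(x,y),d(x',y)\}.$$
By Definition 3.1, each block has at most $\kappa$ bad entries. The expected number of bad entries is therefore at most $2\kappa n2^{-j}$.

Now fix $x\in S$ and condition on $x\notin L$. Then $L$ has the law of $L_j$ for the dataset $U\setminus\{x\}$. The lists of that dataset are the lists above with $x$ deleted, and the query $x$ enters at the deleted position. Hence
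$$\mathbb P[F_j(x)]=\mathbb P[x\text{ is bad}\mid x\notin L]\le2\,\mathbb P[x\text{ is bad}].$$
Sum over $x\in S$ and divide by $m=sn$. ∎

Let $R_j$ be the position in the scan of the first item of $L_j$, or $|P|$ if there is none. Given $q$, it is stochastically dominated by a geometric variable of mean $2^j$. It is also independent of $F_{j-1}(q)$, because the levels are sampled independently.

**Tail bound.** If the last executed stage is $J$, then
$$T\le\max_{j\le J}R_j+2^{J+1}.$$
Put $Y_j=R_j+2^{j+1}$. The event $T>t$ implies that some executed stage $j$ has $Y_j>t/2$.

Since $\mathbb E[R_j^2\mid q]\le2\cdot4^j$, we have $\mathbb E[Y_j^2\mid q]\le10\cdot4^j$. Markov's inequality, independence and Lemma B.1 give
$$\mathbb P[T>t]\le\sum_{j\ge1}\frac{8\kappa}{s2^j}\min\Big\{1,\frac{40\cdot4^j}{t^2}\Big\}\le\frac{8\kappa}{s}\Big(\frac{40}{3t}+\frac{12}{t}\Big)\le\frac{203\,\kappa}{st}.$$
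In the second step we split the sum according to whether $2^j\le t/6$.

**Mean.** Stage $j$ costs at most $R_j+\min\{2^j,n\}$. So
$$\mathbb E[T]\le\sum_{j\ge1}\min\Big\{1,\frac{8\kappa}{s2^j}\Big\}\cdot2\min\{2^j,n\}.$$
The terms with $2^j\le1/s$ sum to at most $4/s$. There are at most $\log_2m+1$ terms with $1/s<2^j\le n$, and each is at most $16\kappa/s$. The remaining terms sum to at most $32\kappa/s$. Adding these proves the theorem. ∎

### B.3 Proof of Theorem 4.3 – Hashing

**Index.** Let $G=\lceil\log_2(2n)\rceil$. For each guess $\mu\in\{2,4,\dots,2^G\}$ of $m$, set
$$k_\mu=\lceil\log_{1/p_2}\mu\rceil,\qquad \ell_\mu=\lceil p_1^{-k_\mu}\ln(3G)\rceil=\tilde O(\mu^\rho/p_1).$$
Build $\ell_\mu$ independent tables, each using a concatenation of $k_\mu$ hash functions. Arrange every bucket in a cycle, ordered by key.

**Query.** The search for one guess visits its tables in turn. In each table it enters the bucket of $q$ at the position of the key of $q$. It walks forward until it finds a match within $c\alpha r$ or completes the cycle. If no table yields such a match, it reports failure.

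We interleave the $G$ searches, one operation at a time, and stop when the first of them ends.

**Correctness.** Suppose that a match lies within distance $r$. A search reports failure only if this item collides with $q$ in none of its tables. That has probability at most $(1-p_1^{k_\mu})^{\ell_\mu}\le1/(3G)$. A union bound over the guesses proves the first claim.

**Cost.** Take a guess with $m\le\mu\le2m$, and fix one of its tables. The hash functions do not depend on the data, so we may consider all leave-one-out queries on the same cycles for $U$. For $y\in U$, let $Q_y$ be the set of queries in $S\setminus\{y\}$ whose walk inspects $y$.

Take two members of $Q_y$. One of them, say $q'$, lies on the cycle between the other one, $q$, and $y$. The walk of $q$ passed the match $q'$ without stopping, so $d(q,q')>c\alpha r$. It follows that at most $\kappa_c$ members of $Q_y$ lie within $\alpha r$ of $y$.

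Every other member of $Q_y$ is a match that is farther than $\alpha r$ from $y$ and collides with it. The expected number of these is at most $mp_2^{k_\mu}\le1$.

Thus $\mathbb E|Q_y|\le\kappa_c+1$. Summing over $y$ and dividing by $m$, the expected walk length is at most $(\kappa_c+1)/s$. There are $\ell_\mu$ tables, and interleaving costs a factor $G$. This proves the second claim. ∎

### B.4 Proof of Theorem 5.1 – Cost Lower Bound

Put $h=\max\{k-1,1\}\ge k/2$. There are points $y,x_1,\dots,x_{h+1}$ with
$$d(x_i,x_j)>c\,d(x_i,y)\qquad\text{for all }i\le h\text{ and }j\ne i.\tag{1}$$
For $k\ge2$ this follows from Definition 3.1. For $k=1$, take $x_1=y$ and any other point $x_2$.

Let $m=\lfloor h/(2\delta)\rfloor\ge2h$. Place one matching item at each of $x_1,\dots,x_h$, and $m-h$ matching items at $x_{h+1}$. Place $N=\lfloor m(1/s_0-1)\rfloor$ non-matching items at $y$. The selectivity is at least $s_0$, and
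$$N\ge\frac m{4s_0}\ge\frac{k}{32\,\delta s_0}.$$

Fix a query $x_i$ with $i\le h$. Modify the predicate so that one uniformly random item $z$ at $y$ also matches. By (1), $z$ is then the only $c$-answer, so the algorithm returns it with probability at least $2/3$.

Run the algorithm on both predicates with the same coins. The runs agree until $z$ is probed, and the original run is independent of $z$. If the original run makes at most $t$ probes, it probes or returns $z$ with probability at most $(t+1)/N$. Hence, on the original predicate,
$$\frac23\le\mathbb P[T>t\mid q=x_i]+\frac{t+1}N .$$
For $t=N/6-1$, the conditional probability is at least $1/2$. These queries form a fraction $h/m\ge2\delta$ of $S$, which proves the theorem. ∎

## Appendix C: Proofs for Unrestricted Queries

### C.1 Proof of Theorem 6.2 – Upper Bound in Doubling Metrics

**Index.** We use a standard hierarchy of nets [14]. Scale the smallest nonzero distance to $1$, and put $H=\lceil\log_2\Delta\rceil+1$.

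Let $N_0$ be the set of locations. For $1\le i\le H$, let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise distances at least $2^i$. Give each point of $N_{i-1}$ a nearest point of $N_i$ as its parent. The set $N_H$ is a single root.

The *cell* of $u\in N_i$ consists of the items descending from $u$. It lies within $2^{i+1}$ of $u$, so its diameter is at most $2^{i+2}$. Cells at level $0$ have diameter $0$. Storing the items in leaf order makes every cell an interval, so it can be sampled uniformly.

By the doubling property, a ball of radius $R$ contains at most $(2+R/2^i)^{O(\lambda)}$ points of $N_i$.

**The set $S'$.** Put $\tau=\delta s$. Call a cell *sparse* if less than a $\tau$ fraction of its items match. Let $S'$ consist of the matching items that lie in no sparse cell. The maximal sparse cells are disjoint, so
$$|S\setminus S'|\le\tau n\le\delta|S|.$$

To *sample* a cell, probe $\lceil4/\tau\rceil$ uniformly random items from it. If the cell is not sparse, this finds a match with probability at least $1-e^{-4}>0.98$.

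**Query.** Let $x^*\in S'$ be nearest to $q$, and put $r^*=d(q,x^*)$. Let $i^*$ be the least $i\in\{0,\dots,H\}$ with $r^*\le2^i$, or $H+1$ if there is none.

*Test $i$* samples every level-$i$ cell whose center is within $3\cdot2^i$ of $q$. Any match that it finds is within $5\cdot2^i$ of $q$. If $i\ge i^*$, it samples the cell of $x^*$ and so finds a match with probability above $0.98$.

We use noisy binary search [7]. It finds an unknown index in $\{0,\dots,H+1\}$ with probability at least $0.9$ from $O(\log H)$ comparisons, each independently wrong with probability at most $1/3$.

1. Sample the root cell.
2. Run noisy binary search, reading a successful test $i$ as "$i\ge i^*$". Run one more test at the returned index if it is at most $H$.
3. Let $\hat r$ be the distance of the best match so far. Let $i$ be the largest level in $\{1,\dots,H\}$ with $2^{i+2}\le\varepsilon\hat r/10$, or $0$ if there is none. Sample all level-$i$ cells whose center is within $\hat r+2^{i+1}$ of $q$.
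4. Return the best match found.

If no match is found before step 3, the algorithm gives up.

**Correctness.** We claim that after step 2, with probability at least $0.86$,
$$\hat r\le\max\{10r^*,5\}.\tag{2}$$
If $i^*=H+1$, then $r^*>\Delta$, and any match from step 1 is within $2r^*$ of $q$.

Otherwise, a success of any test $i\le i^*$ gives (2). Until a test below $i^*$ succeeds, the search runs exactly as it would with an oracle that always fails below $i^*$. That oracle satisfies the assumption of noisy binary search. So, except with probability $0.1+0.02$, either a test below $i^*$ succeeds, or the search returns $i^*$ and the final test succeeds. This proves the claim.

Assume (2). If $\hat r\le r^*$, we are done. Otherwise step 3 samples the cell of $x^*$ and finds a match in it with probability above $0.98$.

If $i=0$, this match is at distance $r^*$. If $i\ge1$, then $\hat r>5$, so the cell has diameter at most $\varepsilon\hat r/10\le\varepsilon r^*$. In both cases the answer is valid, and the total success probability exceeds $2/3$.

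**Cost.** Each test samples $2^{O(\lambda)}$ cells. In step 3, either $i=H$ or $\hat r/2^i<80/\varepsilon$, so it samples $(2/\varepsilon)^{O(\lambda)}$ cells.

The required centers are found by descending the tree, since the parent of a qualifying center satisfies the same condition at its own level. Each node has $2^{O(\lambda)}$ children. By the packing bound, these descents take $2^{O(\lambda)}H+(2/\varepsilon)^{O(\lambda)}$ distance evaluations. ∎

### C.2 Proof of Theorem 6.3 – Lower Bound on the Line

**Instance.** Let $B=4c$, and place each string $u\in\{0,1\}^H$ at $\sum_iu_iB^{H-i}$. Two strings that first differ at position $i$ are at distance between $\frac12B^{H-i}$ and $\frac32B^{H-i}$. Put $K=\lfloor1/(16\delta s)\rfloor$ items at each string.

Let $m=\lfloor2^{H-2}/\delta\rfloor$, and put $m-2^{H-1}$ further items at $2B^H$. These always match. The spread is at most $4B^H$.

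At each string, independently choose one uniformly random item to be *live*. Choose $j\in\{1,\dots,H\}$ and $b\in\{0,1\}$ uniformly. An item at $u$ matches exactly when it is live and $u_j=b$. Then $|S|=m$, and $n\le2^HK+m\le m/s$.

**Query.** Pick $x$ uniformly among the $2^{H-1}$ matching items at strings. Let $q$ be its string with bit $j$ flipped. Then $q$ is uniform, and it is independent of $j$ and of the live items.

The set $S'$ omits at most $\delta m\le2^{H-2}$ items. So $x\in S'$ with probability at least $1/2$, and with probability at least $1/3$ the algorithm returns a match within $c\,d(q,x)$. By the choice of $B$, such a match lies at a string that first differs from $q$ at position $j$. The output therefore identifies $j$.

**Information per probe.** Suppose that the algorithm makes at most $T$ probes, all distinct. Consider a string at which fewer than $K/2$ items have been probed. The next probe there is live with conditional probability at most $2/K$. Also, at most $2T/K$ strings receive $K/2$ probes or more, and each has one live item.

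So the expected number of live probes is at most $4T/K$. This number exceeds $32T/K$ with probability at most $1/8$.

Now fix $q$, the live items and the coins. The runs for different values of $j$ branch only at live probes. Hence there are at most $2^{32T/K}$ distinct runs with at most $32T/K$ live probes, and each is correct for at most one $j$. We obtain
$$\frac13\le\frac18+\frac{2^{32T/K}}H,\qquad\text{so}\qquad T\ge\frac K{32}\log_2\frac H5 .$$
For fixed $c$, this is $\Omega(\log\log\Delta/(\delta s))$. ∎

### C.3 Proof of Theorem 6.4 – Lower Bound in High Dimension

**Dataset.** Let $C=\lceil2c^2\rceil$, and let $a$ be a large even integer. Set
$$k=16Ca,\qquad R=Ca,\qquad M=k2^a,\qquad N=4(2M)^{32C}.$$
These choices give
$$M^k\,2^k\,N^{-a/2}=2^{-a}.\tag{3}$$

Let $\Sigma$ be an alphabet of size $MN$, and let $P=\Sigma^k$ with Hamming distance $d_H$. For $a\ge\log_2k$, we have $\log n=O(C^2a^2)$.

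One-hot encoding makes squared Euclidean distance proportional to $d_H$. By the Johnson–Lindenstrauss lemma [13], we can then map $P$ into dimension $O(\log n)$ while changing ratios of squared distances by a factor of at most $2$. All our queries lie in $P$. It therefore suffices to prove the bound for factor $C$ in $d_H$.

**Predicate.** For each coordinate $i$, choose an independent uniformly random bijection
$$\psi_i=(h_i,g_i):\Sigma\to[M]\times[N].$$
For $y\in P$, write $h(y)$ and $g(y)$ for the resulting vectors. For each $w\in[M]^k$, choose an independent uniform vector $b_w\in[N]^k$.

Say that $w$ *blocks* $y$ if both of the following hold:

- $d_H(h(y),w)\le R$;
- $g(y)$ agrees with $b_w$ in at least $a/2$ coordinates.

Let $S$ be the set of unblocked points.

A uniform vector agrees with a fixed one in at least $a/2$ coordinates with probability at most $2^kN^{-a/2}$. By (3), each point is blocked with probability at most $2^{-a}$. When $|S|<n/2$ we have $|S|\le n-|S|$, so
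$$\mathbb E\big[\,|S|/n\,;\ |S|\ge n/2\,\big]\ge1-2^{1-a}.\tag{4}$$

**Query.** Independently of the predicate, choose $x\in P$ uniformly and choose a uniform set $A\subseteq[k]$ of size $a$. Put $w=h(x)$, and define $q$ by
$$h(q)=w,\qquad g(q)_i=\begin{cases}(b_w)_i,&i\in A,\\ g(x)_i,&i\notin A.\end{cases}$$
Then $d_H(q,x)\le a$. We record two consequences of this construction.

- Given $(\psi,A)$, the pair $(h(q),g(q))$ is uniform. So $q$ is independent of $(\psi,A)$.
- Given $(q,\psi,A)$, the vectors $b_{w'}$ with $w'\ne h(q)$ are still independent and uniform.

Call a point $y$ *exceptional* if it is either a match with $d_H(q,y)\le R$ or a non-match with $d_H(q,y)>R$.

**Lemma C.1.** *Conditionally on any value of $q$, each fixed $y\in P$ is exceptional with probability at most $2^{1-a}$.*

*Proof.* Let $E=\{i:y_i\ne q_i\}$.

Suppose first that $|E|\le R$. Then $d_H(h(y),w)\le R$, and $g(y)$ agrees with $b_w$ on $A\setminus E$. So $w$ blocks $y$ unless $|A\cap E|>a/2$. Since $A$ is uniform given $q$, that event has probability at most
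$$\binom a{a/2}\Big(\frac Rk\Big)^{a/2}\le2^a\,16^{-a/2}=2^{-a}.$$

Suppose next that $|E|>R$. For $w=h(q)$ to block $y$, we need $h_i(y_i)=h_i(q_i)$ for some $i\in E$. Since $\psi$ is uniform given $q$, this has probability at most $k/M=2^{-a}$. By (3), some other $w'$ blocks $y$ with probability at most $2^{-a}$. Adding these proves the lemma. ∎

**Conclusion.** Consider an algorithm with factor $C$ and recall $1/2$ that makes at most $T$ probes. Call a run *successful* if it returns a match within distance $R=Ca$ of $q$.

The point $x$ is uniform and independent of the predicate. By (4), we have $|S|\ge n/2$ and $x\in S'$ with probability at least $\frac12(1-2^{1-a})$. The success probability is therefore at least
$$\frac23\cdot\frac12\,(1-2^{1-a})\ge\frac14 .$$

Now run the algorithm with the same coins on the predicate that accepts exactly the points with $d_H(q,y)>R$, stopping it after $T$ probes. Its probes and its output depend only on $q$ and the coins. By Lemma C.1, the probability that one of these at most $T+1$ points is exceptional is at most $(T+1)2^{1-a}$.

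If none is exceptional, the real run is identical to this one. Its output is then either a non-match or farther than $R$ from $q$, so it is not successful. Hence $(T+1)2^{1-a}\ge1/4$, and
$$T+1\ge2^{a-3}=2^{\Omega(\sqrt{\log n}/c^2)}.\qquad∎$$
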